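# Time-Consistent Mean–Risk Portfolio Selection in Diffusion Factor Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The continuous-time mean–semivariance problem is known to have no optimal solution, even in the Black–Scholes market. We prove that it has a time-consistent solution, namely a feedback portfolio that, at almost every time, no bounded spike deviation improves to first order. The market may be incomplete. Its interest rate is deterministic, and its market price of risk is a bounded measurable function of a uniformly elliptic diffusion with Lipschitz coefficients and bounded volatility. No smallness condition is placed on the horizon or the coefficients. The theorem covers every convex risk function that has a Lipschitz derivative and is uniformly convex on the negative half-line. Although gains need not be penalized, the terminal wealth obtained has bounded conditional variance. The equilibria constructed for weighted variances converge along a subsequence, as the upside weight vanishes, to an equilibrium for the semivariance. For risk functions that are also sufficiently smooth and uniformly convex on the whole line, the equilibrium is unique among portfolios of finite BMO norm. Uniqueness for the semivariance is left open.

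## 1 Introduction

An investor who dislikes losses but not gains is poorly served by the variance, and Markowitz [17] proposed the semivariance as a replacement. Over a single period efficient portfolios still exist [12]. Continuous time is different. Jin, Yan and Zhou [13] measured risk by the expectation of a function of the gap between terminal wealth and its mean. They proved that, for the semivariance and for general downside risks, no nontrivial target admits an optimal portfolio. This holds in complete markets whose pricing kernel has an atomless law with full support, the Black–Scholes market being the basic example. A minimizing sequence reaches the required mean through ever larger payoffs on ever rarer events. Solutions can be recovered by changing the problem, for instance by capping terminal wealth [8]. It remains to say how an investor with the original preferences can trade.

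These preferences are time-inconsistent. As a rare payoff becomes likely, the conditional mean rises, and the investor comes to regard missing the payoff as a loss. Following Strotz [18], one may therefore look for an equilibrium among the investor's successive selves; see [4, 10, 11] for continuous-time formulations. For the variance this has been done with random investment opportunities by Basak and Chabakauri [2], Hu, Jin and Zhou [10] and Czichowsky [5].

Less is known beyond the variance. Kryger, Nordfang and Steffensen [15] and Wang et al. [20] treat other functions of conditional moments with deterministic market coefficients. The closest work is that of Liang, Xia and Yuan [16]. They derive first-order conditions for general law-dependent preferences, and solve them for certain preferences with deterministic coefficients and for weighted utility with random coefficients. To our knowledge, no existence theorem has been available for the semivariance with a random market price of risk. The difficulty is that the equilibrium condition involves the entire conditional law of terminal wealth. It amounts to an infinite system of backward equations with quadratic growth, and even finite systems of this kind can be unsolvable [7].

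We prove existence for every horizon in possibly incomplete markets with a deterministic interest rate and a bounded market price of risk driven by a nondegenerate diffusion. The risk functions covered include the semivariance, the weighted variance and the shifted semivariance of [13]. In [13] the optimal weighted mean–variance portfolios have no limit as the upside weight tends to zero. Their time-consistent counterparts converge along a subsequence.

The proof has two main steps. First, the equilibrium condition controls the downside risk, together with the quadratic variation of the conditional mean weighted by the probability of a shortfall. A martingale inequality shows that these two quantities control the whole variance. Second, a comparison of many time scales shows that risk cannot concentrate on short intervals, and this yields compactness. The idea of combining a convex Lyapunov function with a choice of scale comes from the regularity theory of quadratic parabolic systems [19, 3, 21]. The use of Markovian smoothing to obtain compactness for backward equations goes back at least to [9]. Those results concern finite systems, and we argue directly.

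Section 2 gives the model and the main theorem. Section 3 characterizes equilibria, and section 4 contains the two estimates. Existence is proved in section 5, which ends with examples. Section 6 treats uniqueness for smooth, uniformly convex risk functions, and section 7 concludes. Facts about the factor process are collected in an appendix.

## 2 Problem formulation

Fix $T>0$ and an $m$-dimensional Brownian motion $W$ with augmented natural filtration $\{\mathcal F_t\}$. We write $E_t$ and $\mathrm{Var}_t$ for the conditional expectation and variance given $\mathcal F_t$. All processes are progressively measurable, and $\|\cdot\|_{L^2}$ is the norm of $L^2(dt\otimes P)$. We also use the BMO norms
$$\|v\|_t:=\sup_{t\le s\le T}\operatorname{ess\,sup}\Big(E_s\int_s^T|v_r|^2dr\Big)^{1/2}.$$
By path continuity this bound extends to stopping times $s$. If $\|v\|_0<\infty$, then $\int_0^T|v|^2dr$ has all moments, and
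$$E_t\Big(\int_t^T|v|^2dr\Big)^2\le2\|v\|_t^4. \tag{1}$$
These are the energy inequalities [14, Chapter 2].

The state of the economy is a $k$-dimensional factor process
$$dY_t=\mu(t,Y_t)dt+\kappa(t,Y_t)dW_t,\qquad Y_0=y_0.$$
A bank account pays a bounded deterministic rate $r_0(t)$, and $d\le m$ stocks follow
$$dS_i(t)=S_i(t)\Big[b_i(t,Y_t)dt+\sum_{j=1}^d\sigma_{ij}(t,Y_t)dW^j_t\Big],$$
where the $d\times d$ matrix $\sigma$ is invertible. The market price of risk is $\theta:=\sigma^{-1}(b-r_0\mathbf 1)$, and $\theta_t:=\theta(t,Y_t)$. We identify $\mathbf R^d$ with the first $d$ coordinates of $\mathbf R^m$ and let $\Pi$ be the projection onto them. The market is incomplete when $d<m$.

**Assumption 2.1** The functions $b,\sigma,\theta$ are bounded and Borel. The functions $\mu,\kappa$ are Borel, and Lipschitz in $y$ uniformly in $t$. Moreover, $\mu(\cdot,0)$ and $\kappa$ are bounded, and $\kappa\kappa'\ge\delta_0I_k$ for some $\delta_0>0$.

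If $\pi_t$ is the vector of amounts held in the stocks, put $u_t:=e^{\int_t^Tr_0}\sigma(t,Y_t)'\pi_t$. We call the $\mathbf R^d$-valued process $u$ the *portfolio*. Its terminal wealth is
$$X=x_0e^{\int_0^Tr_0}+\int_0^Tu_t\cdot(dW_t+\theta_tdt).$$
At time $t$ the investor ranks portfolios by
$$J_t(u):=E_tX-E_tf(X-E_tX). \tag{2}$$
As in [2], the trade-off between mean and risk is set by a weight, here absorbed in $f$. A maximizer of $J_0$ would solve the problem of [13] with its own mean as the target.

**Assumption 2.2** The function $f$ has a Lipschitz derivative, and there are $0<c\le L$ such that $c\mathbf 1_{x<0}\le f''(x)\le L$ for almost every $x$.

Adding an affine function to $f$ changes (2) by a constant, so we take $f(0)=f'(0)=0$. Both assumptions are in force throughout. Unless stated otherwise, $C$ denotes constants depending only on $T,c,L$ and the data of Assumption 2.1.

**Definition 2.1** A portfolio is *admissible* if $E(\int_0^T|u|^2dt)^2<\infty$. A process is *Markov* if it equals $v(t,Y_t)$, $dt\otimes P$-a.e., for a Borel function $v$.

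**Definition 2.2** An admissible portfolio $u$ is an *equilibrium* if the following holds for almost every $t$: for every bounded $\mathbf R^d$-valued process $\eta$, and along every sequence $\delta\downarrow0$,
$$\limsup\frac{J_t(u+\eta\mathbf 1_{[t,t+\delta]})-J_t(u)}{\delta}\le0\quad\text{a.s.}$$

This is the spike-variation notion of [10]. We impose it at almost every time because the coefficients are only measurable. A Markov portfolio does not depend on wealth, so it makes no difference whether later selves keep their holdings or their feedback rule after a deviation.

**Theorem 2.1** *Under Assumptions 2.1 and 2.2, for every $T>0$ there exists a Markov equilibrium $u$ such that*
$$\|u\|_t^2\le C(T-t),\qquad \mathrm{Var}_tX\le C(T-t),\qquad 0\le t\le T. \tag{3}$$

The proof occupies the next three sections.

## 3 The Equilibrium Condition

Fix an admissible $u$. Define $M,g$ and the $\mathbf R^m$-valued processes $a,z$ by
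$$M_t:=E_tX,\quad dM=a\cdot dW,\qquad g_t:=E_t\int_t^Tu\cdot\theta\,dr,\quad dg=-u\cdot\theta\,dt+z\cdot dW.$$
Then $a=u+z$, and
$$E_t\int_t^s|z|^2dr=\mathrm{Var}_t\Big(g_s+\int_t^su\cdot\theta\,dr\Big). \tag{4}$$
In particular $\|z\|_t+\|a\|_t\le C\|u\|_t$.

All martingales are continuous, so the conditional law $\nu_t$ of $X$ given $\mathcal F_t$ has a weakly continuous version. This version also gives the conditional law at stopping times. Put
$$U_t(\psi):=\int\psi(x-M_t)\,\nu_t(dx),\qquad p_t:=\nu_t\big((-\infty,M_t)\big).$$
The shortfall probability $p$ has lower semicontinuous paths. The process $U(\psi)$ is continuous when $\psi$ is continuous with at most quadratic growth.

By martingale representation there is a jointly measurable $q$ with
$$\mathbf 1_{X>x}=P(X>x)+\int_0^Tq_t(x)\cdot dW_t.$$
For bounded Borel $\psi$ set
$$Z_t(\psi):=\int\psi(x-M_t)\,q_t(x)\,dx,\qquad Q_t:=\int|q_t(x)|\,dx,$$
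so that $|Z(\psi)|\le\|\psi\|_\infty Q$. Objects attached to a portfolio $u^n$ carry the superscript $n$.

**Lemma 3.1**

(i) *$Q\in L^2$, $E_t|X-M_t|^4\le C\|a\|_t^4$, and $\|Q\|_t\le C\|a\|_t$.*

(ii) *If $\varphi$ is Lipschitz, the martingale $E_s\varphi(X-M_t)$, $s\ge t$, has integrand $\int\varphi'(x-M_t)q_s(x)dx$. In particular $a=Z(1)$ and $|a|\le Q$.*

(iii) *If $\|u\|_0\le B$, then for every $R>0$,*
$$\|Z(\psi)\|_{L^2}\le C_B\big(\|\psi\|_{L^2[-R,R]}+\|\psi\|_\infty/R\big).$$

(iv) *Let $u^n\to u$ in $L^2$ with $\sup_n\|u^n\|_0<\infty$, and let $\psi_n\to\psi$ a.e. and boundedly. Then $a^n\to a$, $z^n\to z$ and $Z^n(\psi_n)\to Z(\psi)$ in $L^2$.*

*Proof:* (i) Let $\Lambda^4:=E_t|X-M_t|^4$. Then
$$E_t\int_t^T|q_r(x)|^2dr=\mathrm{Var}_t\mathbf 1_{X>x}\le\min\{1,\Lambda^4|x-M_t|^{-4}\}. \tag{5}$$
Minkowski's inequality gives $(E_t\int_t^TQ^2dr)^{1/2}\le4\Lambda$. The Burkholder–Davis–Gundy inequality and (1) give $\Lambda\le C\|a\|_t$.

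(ii) For a constant $y$,
$$\varphi(X-y)-E\varphi(X-y)=\int\varphi'(x-y)\big[\mathbf 1_{X>x}-P(X>x)\big]dx.$$
By (5) this is a Bochner integral in $L^2(P)$, so its martingale integrand is $\int\varphi'(x-y)q(x)dx$. Now approximate $M_t$ by simple $\mathcal F_t$-measurable variables, using the continuity of translations in $L^1(dx)$ and domination by $Q$.

(iii) We have $E\iint|q_t(x)|^2dx\,dt\le E|X-M_0|$. Hence the Cauchy–Schwarz inequality handles the region $|x-M_t|\le R$. For the remaining region let $\tau$ be the first time at which $|M-M_0|\ge R/2$. Before $\tau$ that region lies in $\{|x-M_0|>R/2\}$, and it contributes at most $C_B\|\psi\|_\infty/R$ by (5). After $\tau$ use
$$E\int_{\tau\wedge T}^TQ^2dt\le\|Q\|_0^2\,P(\tau<T)\le C_B/R^2.$$

(iv) The variables $X^n$ converge to $X$ in $L^2(P)$ and are bounded in $L^4(P)$. This gives the convergence of $a^n$, $z^n$ and $M^n$. By dominated convergence,
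$$\Big\|\int|q^n-q|\,dx\Big\|_{L^2}\le\int\big(E|\mathbf 1_{X^n>x}-\mathbf 1_{X>x}|\big)^{1/2}dx\to0.$$
Hence $q^n(M^n+\cdot)\to q(M+\cdot)$ in $L^2(dt\otimes P;L^1(dx))$, which gives the last claim. □

The next result is the form taken here by the first-order conditions of [11, 16].

**Proposition 3.1** *An admissible portfolio is an equilibrium if and only if*
$$\Pi Z(f'')=\theta,\qquad dt\otimes P\text{-a.e.} \tag{6}$$

*Proof:* Put $F:=\theta-\Pi Z(f'')$. Fix $t$, and for $r\ge t$ let
$$H_r:=E_rf'(X-M_t)-E_tf'(X-M_t),\qquad \zeta_r:=\int f''(x-M_t)q_r(x)dx.$$
By Lemma 3.1, $\zeta$ is the integrand of $H$. A square-integrable deviation $\eta$ on $[t,s]$ adds $\Delta:=\int_t^s\eta\cdot(dW+\theta\,dr)$ to $X$, and
$$E_t\big[f'(X-M_t)(\Delta-E_t\Delta)\big]=E_t\int_t^s\eta\cdot(\zeta+\theta H)\,dr.$$
Taylor's formula therefore gives
$$J_t(u+\eta\mathbf 1_{[t,s]})-J_t(u)=E_t\int_t^s\eta\cdot(F+e^t)\,dr-\mathcal R,\qquad 0\le\mathcal R\le CE_t\int_t^s|\eta|^2dr, \tag{7}$$
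where $e^t_r:=\Pi(Z_r(f'')-\zeta_r)-\theta_rH_r$.

Let $w_r(h):=\sup_{|y|\le h}\int|q_r(x+y)-q_r(x)|dx$. This is at most $2Q_r$ and tends to zero with $h$. We have
$$|e^t_r|\le Lw_r(|M_r-M_t|)+C|H_r|. \tag{8}$$
Apply Lebesgue's differentiation theorem pathwise to $F$ and to each $w(1/j)$, $j\in\mathbf N$. Since $M$ and $H$ are continuous and $H_t=0$, for almost every $t$ we get, a.s.,
$$\frac1\delta\int_t^{t+\delta}F\,dr\to F_t,\qquad\frac1\delta\int_t^{t+\delta}|e^t|\,dr\to0.$$
These averages are dominated by $C(1+Q^*_t+\sup_r|H_r|)$, where $Q^*$ is the Hardy–Littlewood maximal function of $Q$ in time. As $Q^*\in L^2$, for almost every $t$ both limits survive the application of $E_t$.

If $F=0$, then (7) shows that $u$ is an equilibrium. Conversely, at an equilibrium, constant rational vectors $\eta$ in (7) give $\eta\cdot F_t\le C|\eta|^2$. Hence $F_t=0$. □

**Remark 3.1** An equilibrium also has a property that involves no exceptional times and allows unbounded deviations. For a partition $\{t_j\}$ of $[0,T]$ and any $\mathbf R^d$-valued $\eta\in L^2$,
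$$\sum_jE\big[J_{t_j}(u+\eta\mathbf 1_{[t_j,t_{j+1}]})-J_{t_j}(u)\big]\le\epsilon\,\|\eta\|_{L^2},$$
where $\epsilon$ does not depend on $\eta$ and tends to zero with the mesh. This follows from (7), (8), dominated convergence and the bound $EH_r^2\le L^2E\int_t^rQ^2$.

We next compute how $U(\varphi)$ evolves. Write
$$D(\varphi):=Z(\varphi')-U(\varphi')a,\qquad\beta(\varphi):=\tfrac12U(\varphi'')|a|^2-a\cdot Z(\varphi'').$$
Fix a smooth probability density $\rho$ supported in $[0,1]$, and put $\bar f_j(x):=\int f(x-y/j)\rho(y)dy$. The derivatives of $\bar f_j$ of order at least two are bounded. Also $c\mathbf 1_{x<0}\le\bar f_j''\le L$, and $\bar f_j''\to f''$ a.e.

**Lemma 3.2** *If $\varphi\in C^2$ has bounded first and second derivatives, then*
$$dU(\varphi)=\beta(\varphi)\,dt+D(\varphi)\cdot dW. \tag{9}$$
*Moreover, for $t\le s$,*
$$U_t(f)-E_tU_s(f)+\frac c2E_t\int_t^sp|a|^2dr\le E_t\int_t^sa\cdot Z(f'')\,dr. \tag{10}$$

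*Proof:* For $\varphi(x)=e^{i\lambda x}$ we have $U_t(\varphi)=e^{-i\lambda M_t}E_te^{i\lambda X}$, and (9) follows from the product rule and Lemma 3.1(ii). So (9) holds for trigonometric polynomials. Cutting off, periodizing and taking Fejér means, we can approximate a general $\varphi$ locally in $C^2$ by such polynomials, with uniformly bounded first and second derivatives. The integrands in (9) are dominated by multiples of $Q^2$ and $Q$, so (9) passes to the limit.

If only $\varphi''$ is bounded, the same approximation keeps the second derivatives bounded. It yields $E_tU_s(\varphi)-U_t(\varphi)=E_t\int_t^s\beta(\varphi)dr$. Take $\varphi=\bar f_j$, use $U(\bar f_j'')\ge cp$, and let $j\to\infty$. □

## 4 A Priori Estimates

The left side of (10) contains no direct penalty for gains. The following martingale inequality shows that it controls them nonetheless.

**Lemma 4.1** *There is an absolute constant $C$ such that*
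$$\mathrm{Var}_tX\le C\Big(E_t(X-M_t)_-^2+E_t\int_t^Tp\,|a|^2dr\Big).$$

*Proof:* By conditioning on an arbitrary event of $\mathcal F_t$ and subtracting $M_t$, we may take $t=0$ and $M_0=0$. Write $|\cdot|_2$ for the norm of $L^2(P)$, and put $I^2:=E\int_0^Tp|a|^2dr$. The random set $K:=\{0\}\cup\{r:p_r\le1/4\}$ is closed. Define
$$M^*:=\max_{r\le T}M_r,\qquad M^K:=\max_{r\in K}M_r,\qquad N:=\int\mathbf 1_{p>1/4}\,dM.$$

Given $r$, let $r'$ be the last point of $K$ in $[0,r]$. The quadratic variation of $M-N$ is constant on $[r',r]$, so $M-N$ is constant there. Thus $M^*\le M^K+2\max|N|$. Since $|N_T|_2\le2I$, Doob's inequality gives $|M^*|_2\le|M^K|_2+8I$.

For $y>0$ let $\tau$ be the first time in $K$ at which $M\ge y$. On $\{\tau\le T\}=\{M^K\ge y\}$ we have $P(X\ge y\mid\mathcal F_\tau)\ge1-p_\tau\ge3/4$. Hence $P(M^K\ge y)\le\frac43P(X\ge y)$, and therefore
$$|M^*|_2\le\tfrac2{\sqrt3}|X_+|_2+8I. \tag{11}$$

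For a lower bound, apply Itô's formula to $(\max_{s\le r}M_s-M_r)^2$. This gives the classical identity $|M^*-X|_2=|X|_2$; see [1]. Consequently $|M^*-X_+|_2\ge|X_+|_2-|X_-|_2$. As $M^*\ge X_+\ge0$, we also have $(M^*)^2\ge X_+^2+(M^*-X_+)^2$. It follows that
$$|M^*|_2\ge\sqrt2\,\big(|X_+|_2-|X_-|_2\big). \tag{12}$$
Since $\sqrt2-2/\sqrt3>1/4$, (11) and (12) imply $|X_+|_2\le6|X_-|_2+32I$. □

In the rest of this section we consider portfolios satisfying
$$\|u\|_0<\infty,\qquad u\cdot Z(f'')\le u\cdot\theta. \tag{13}$$
This includes every equilibrium of finite BMO norm. Under (13),
$$a\cdot Z(f'')\le u\cdot\theta+L|z|Q. \tag{14}$$

**Proposition 4.1** *Every portfolio satisfying (13), Markov or not, satisfies (3).*

*Proof:* Use (10) with $s=T$, the bound $f(x)\ge cx_-^2/2$, Lemma 4.1 and (14). Doing so at every time in $[t,T]$, and using Lemma 3.1(i), we obtain
$$\|a\|_t^2\le C\big(\sqrt{T-t}\,\|u\|_t+\|z\|_t\|a\|_t\big).$$
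All these norms are finite and $u=a-z$, so Young's inequality gives
$$\|u\|_t\le C\big(\sqrt{T-t}+\|z\|_t\big).$$
In (4) take $s=T$ and split off the first $\delta$ units of time from the integral. This yields
$$\|z\|_t\le C\big(\sqrt\delta\,\|u\|_t+\|u\|_{(t+\delta)\wedge T}\big).$$
For a small fixed $\delta$ we conclude that $\|u\|_t\le C(\sqrt{T-t}+\|u\|_{(t+\delta)\wedge T})$. Finitely many iterations give the first bound in (3). The second follows from $\mathrm{Var}_tX\le\|a\|_t^2\le C\|u\|_t^2$. □

By a *modulus* we mean a finite nondecreasing function $\omega\ge0$ on $[0,\infty)$ with $\omega(0+)=0$.

**Proposition 4.2** *There is a modulus $\omega$, depending only on $T,c,L$ and the market, such that every Markov portfolio satisfying (13) obeys*
$$E_t|M_s-M_t|\le\omega(s-t),\qquad t\le s. \tag{15}$$

*Proof:* Let $A>0$ bound all the conditional variances in (3). Put $\xi:=M_s-M_t$ and $G:=X-M_s$. Then
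$$U_t(f)-E_tU_s(f)=E_t[\xi U_s(f')]+E_t\big[f(G+\xi)-f(G)-f'(G)\xi\big].$$
The last bracket is at least $c\int_0^{\xi_-}(\xi_--x)\mathbf 1_{G<x}\,dx$. Since $E_sG=0$, Cantelli's inequality gives $P(G<x\mid\mathcal F_s)\ge x^2/(x^2+A)$ for $x>0$. Define the convex, strictly increasing function
$$\chi(y):=\int_0^y(y-x)\frac{x^2}{x^2+A}\,dx,\qquad y\ge0.$$
By Jensen's inequality and $E_t\xi=0$, the bracket has conditional expectation at least $c\chi(\frac12E_t|\xi|)$. Also $|E_t[\xi U_s(f')]|\le(A\,\mathrm{Var}_tU_s(f'))^{1/2}$. Combining this with (10), (14), (4) and Proposition 4.1, we get
$$\chi\big(\tfrac12E_t|M_s-M_t|\big)\le C\Big(\sqrt{s-t}+\sqrt{\mathrm{Var}_t\,g_s}+\sqrt{\mathrm{Var}_t\,U_s(f')}\Big). \tag{16}$$
So far the Markov property has not been used.

By Proposition A.2, $g_s$ and $U_s(f')$ are functions of $Y_s$, and by (3) they are bounded by $C$. Since $|g_t-E_tg_s|\le C\sqrt{s-t}$, Proposition A.3(i) gives
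$$\sqrt{\mathrm{Var}_t\,g_s}\le C(s-t)^{1/4}. \tag{17}$$

To treat the last term of (16), fix an integer $n\ge2$ and put $s_j:=(t+n^{-j-1})\wedge T$ for $0\le j\le n$. For $j\ge1$,
$$|U_{s_j}(f')-E_{s_j}U_{s_{j-1}}(f')|\le LE_{s_j}|M_{s_{j-1}}-M_{s_j}|.$$
If $s_{j-1}=T$, then $U_{s_{j-1}}(f')=0$. Otherwise $(s_j-t)/(s_{j-1}-s_j)=1/(n-1)$, and Proposition A.1 bounds $\mathrm{Var}_t(E_{s_j}U_{s_{j-1}}(f'))$ by $C/n$. In both cases
$$\sqrt{\mathrm{Var}_t\,U_{s_j}(f')}\le Cn^{-1/2}+L\big(E_t|M_{s_{j-1}}-M_{s_j}|^2\big)^{1/2}.$$
The increments of $M$ are orthogonal, so $\sum_jE_t|M_{s_{j-1}}-M_{s_j}|^2\le A$. Thus the right side of (16), averaged over $s=s_1,\dots,s_n$, is at most $Cn^{-1/2}$. The left side is nondecreasing in $s$. Hence
$$\chi\big(\tfrac12E_t|M_s-M_t|\big)\le Cn^{-1/2}\quad\text{whenever } s-t\le n^{-n-1}.$$
Together with $E_t|M_s-M_t|\le\sqrt A$, this proves (15). □

## 5 The General Mean–Risk Model

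We first solve a smoothed problem with bounded portfolios, and then remove both restrictions. The same compactness lemma serves for both steps.

**Lemma 5.1** *Let $u^n$ be Markov portfolios with $\sup_n\|u^n\|_0<\infty$ that satisfy (15) with a common modulus. Let $\varphi\in C^2$ have bounded first and second derivatives. Then $z^n$, $U^n(\varphi)$ and $D^n(\varphi)$ are Markov, and they converge in $L^2$ along a subsequence.*

*Proof:* The Markov property follows from (9) and Proposition A.2. The processes $U^n(\varphi)$ are uniformly bounded, end at $\varphi(0)$, and satisfy
$$|U^n_t(\varphi)-E_tU^n_s(\varphi)|\le\|\varphi'\|_\infty\,\omega(s-t).$$
Their drifts are bounded by a fixed multiple of $(Q^n)^2$. By (1) and Lemma 3.1(i), the time integrals of $(Q^n)^2$ are bounded in $L^2(P)$. So Proposition A.3(ii) applies to $U^n(\varphi)$. It also applies to $g^n$, with a modulus proportional to $\sqrt{s-t}$. □

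**Lemma 5.2** *Let $n\ge1$. Suppose that $f\in C^4$, $f''\ge1/n$, and $f'''$, $f''''$ are bounded. Then there are a Markov portfolio $u$ with $|u|\le n$ and a process $\ell$ such that*
$$\theta-\Pi Z(f'')=\ell u,\qquad\ell\ge0,\qquad\ell=0\ \text{ on }\{|u|<n\}. \tag{18}$$

*Proof:* Let $\mathcal K\subset L^2$ be the closed convex set of Markov portfolios with $|u|\le n$. Let $P_n$ be the projection of $\mathbf R^d$ onto the ball of radius $n$. For $u\in\mathcal K$ put $h:=U(f'')\ge1/n$ and
$$\Phi(u):=P_n\Big(\frac{\theta-\Pi D(f')}{h}-\Pi z\Big)=P_n\Big(u+\frac{\theta-\Pi Z(f'')}{h}\Big).$$

Estimate (17) used only the Markov property and a bound on $\|u\|_0$. With (4) it gives
$$E_t|M_s-M_t|\le n\sqrt{s-t}+C_n(s-t)^{1/4},\qquad u\in\mathcal K.$$
Apply Lemma 5.1 with $\varphi=f'$ and $\varphi=f''$. The first expression for $\Phi$ shows that $\Phi(\mathcal K)$ is a relatively compact subset of $\mathcal K$. The second shows that $\Phi$ is continuous, by Lemma 3.1(iv) and the Lipschitz continuity of $f''$. Schauder's theorem provides a fixed point, and a fixed point satisfies (18). □

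**Theorem 5.1** *Let $f_n$ and $f$ satisfy Assumption 2.2 with common constants, and let $f_n''\to f''$ a.e. For each $n$, let $u^n$ be a Markov portfolio with $\|u^n\|_0<\infty$ that satisfies (18) for $f_n$, with a multiplier $\ell^n$. Then a subsequence of $u^n$ converges in $L^2$ to a Markov equilibrium for $f$ satisfying (3).*

*Proof:* Each $u^n$ satisfies (13) for $f_n$. By Propositions 4.1 and 4.2, (3) and (15) hold uniformly in $n$. The set $\{\ell^n\ne0\}$ lies in $\{|u^n|\ge n\}$, so $\ell^n\to0$ in measure. By Lemma 5.1 and a diagonal argument, we may assume that $z^n$, $U^n(\bar f_j'')$ and $D^n(\bar f_j')$ converge in $L^2$ for every $j$. We show that $u^n$ is then a Cauchy sequence.

First we check that little risk is taken where the shortfall probability is small. Put $G:=X^n-M_t^n$ and $V_t:=E_tG^2$. By Hölder's inequality and Lemma 3.1(i),
$$V_t^3\le(E_t|G|)^2E_tG^4=4(E_tG_-)^2E_tG^4\le Cp^n_tV_t.$$
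Thus, for $\epsilon>0$, the inequality $p_t^n\le\epsilon$ implies $V_t\le C\sqrt\epsilon$. Let $\tau$ be the first time at which the latter holds. Then
$$E\int_0^T\mathbf 1_{p^n\le\epsilon}|a^n|^2dt\le E\int_\tau^T|a^n|^2dt=EV_\tau\le C\sqrt\epsilon. \tag{19}$$

Next fix $j$ and set
$$h^n:=U^n(\bar f_j''),\qquad v^n:=\theta-\Pi\big(h^nz^n+D^n(\bar f_j')\big),\qquad e^n:=\Pi Z^n(f_n''-\bar f_j'').$$
We have $cp^n\le h^n\le L$, and $v^n$ converges in $L^2$. Equation (18) reads $(h^n+\ell^n)u^n=v^n-e^n$. Take a continuous $\Gamma:[0,\infty)\to[0,1]$ that equals $0$ on $[0,c\epsilon/2]$ and $1$ on $[c\epsilon,\infty)$, and write $\Gamma^n:=\Gamma(h^n)$. Since $u^n=\Pi a^n-\Pi z^n$,
$$u^n=\Big[\frac{\Gamma^nv^n}{h^n+\ell^n}-(1-\Gamma^n)\Pi z^n\Big]-\frac{\Gamma^ne^n}{h^n+\ell^n}+(1-\Gamma^n)\Pi a^n,$$
where the fractions are zero when $\Gamma^n=0$. The bracket converges in $L^2$. The last term vanishes unless $p^n\le\epsilon$. Hence, by (19),
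$$\limsup_{n,n'\to\infty}\|u^n-u^{n'}\|_{L^2}\le\frac4{c\epsilon}\limsup_n\|e^n\|_{L^2}+C\epsilon^{1/4}.$$
By Lemma 3.1(iii), for every $R>0$,
$$\limsup_n\|e^n\|_{L^2}\le C\big(\|f''-\bar f_j''\|_{L^2[-R,R]}+1/R\big).$$
Letting $j\to\infty$, then $R\to\infty$, and then $\epsilon\downarrow0$, we see that $u^n$ is Cauchy.

Its limit $u$ is Markov and inherits (3), so it is admissible by (1). Lemma 3.1(iv) gives $Z^n(f_n'')\to Z(f'')$ in $L^2$. Also $\Pi Z^n(f_n'')=\theta$ outside sets whose measure tends to zero. Therefore (6) holds, and $u$ is an equilibrium by Proposition 3.1. □

*Proof of Theorem 2.1:* Take $f_n(x):=\bar f_n(x)+x^2/(2n)$, normalized by an affine function. These functions satisfy Assumption 2.2 with constants $c$ and $L+1$. Lemma 5.2 supplies portfolios $u^n$ to which Theorem 5.1 applies. □

**Example 5.1** For the variance, $f(x)=\gamma x^2/2$ with $\gamma>0$, we have $Z(f'')=\gamma a$. Condition (6) becomes $u=\theta/\gamma-\Pi z$. This is the sum of a myopic demand and a hedging demand found in [2].

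**Example 5.2** For the semivariance, $f(x)=\gamma x_-^2/2$, Theorem 2.1 gives an equilibrium in every market satisfying Assumption 2.1. To interpret (6), freeze a strike at the current mean $M_t$ and consider the expected put payoff $E_s(M_t-X)_+$. At $s=t$ its exposure to the traded noise must equal $-\theta_t/\gamma$.

If $u$ and $\theta$ are deterministic, then $X$ is Gaussian and $Z(f'')=\gamma u/2$. So $u=2\theta/\gamma$ is an equilibrium when $\theta$ is deterministic. Theorem 2.1 also covers the shifted semivariance $f(x)=(x-1)_-^2$ of [13, Example 6.6].

**Example 5.3** Let $f_n(x)=\alpha_nx_+^2+x_-^2$ with $\alpha_n\downarrow0$. Choose for each $n$ any Markov equilibrium of finite BMO norm. By Theorem 5.1 with $\ell^n=0$, a subsequence converges in $L^2$ to an equilibrium for $f(x)=x_-^2$. By contrast, in the Black–Scholes market the corresponding optimal portfolios of [13] for a nontrivial target have no convergent subsequence, since a limit would be optimal for the semivariance.

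## 6 The Smooth Mean–Risk Model

For regular risk functions, the portfolio just constructed is the only equilibrium of finite BMO norm, even among portfolios that depend on the whole past. The hypothesis below holds, for instance, for mollified weighted variances with positive weights.

**Theorem 6.1** *In addition to Assumptions 2.1 and 2.2, suppose that $f''\ge c$ on $\mathbf R$ and that $f\in C^3$ with $f'''(x)=\int e^{i\lambda x}\varrho(d\lambda)$, where $\varrho$ is a complex measure with $\int(1+|\lambda|)\,|\varrho|(d\lambda)<\infty$. Then there is exactly one equilibrium with $\|u\|_0<\infty$.*

*Proof:* Let $u$ be the equilibrium of Theorem 2.1 and let $\tilde u$ be any equilibrium with $\|\tilde u\|_0<\infty$. Both satisfy (3). Write $\Delta$ for the difference of corresponding objects. It suffices to find $\delta>0$, independent of $s$, such that agreement on $(s,T]$ implies agreement on $I:=[(s-\delta)_+,s]$. Put
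$$[v]:=\sup_{t\in I}\operatorname{ess\,sup}\Big(E_t\int_t^s|v|^2dr\Big)^{1/2}.$$
Below, $\epsilon$ denotes quantities that tend to zero with $\delta$, uniformly in $s$ and $\lambda$.

The two portfolios have the same $g_s$ and the same $U_s(\varphi)$. By (15) and Proposition A.3(i), applied to the Markov portfolio $u$,
$$\sqrt{\mathrm{Var}_t\,g_s}\le\epsilon,\qquad\sqrt{\mathrm{Var}_t\,U_s(\varphi)}\le\epsilon\,\|\varphi'\|_\infty,\qquad t\in I, \tag{20}$$
for every Lipschitz $\varphi$. Inequality (16) holds for both portfolios. Together with the fourth-moment bound of Lemma 3.1(i), it gives $[a]+[\tilde a]\le\epsilon$. From $\Delta g_s=0$ and (4) we also have $[\Delta z]\le\epsilon[\Delta u]$.

Let $\varphi_\lambda(x):=e^{i\lambda x}$, and abbreviate $U:=U(\varphi_\lambda)$ and $Z:=Z(\varphi_\lambda')$. For $t\in I$ put $\xi:=M_s-M_t$, so that $U_t=E_t[e^{i\lambda\xi}U_s]$. Since $E_t\Delta\xi=0$, (20) gives
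$$|\Delta U_t|\le|\lambda|\,|E_t[U_s\Delta\xi]|+\lambda^2E_t\big[|\Delta\xi|(|\xi|+|\tilde\xi|)\big]\le\epsilon\lambda^2[\Delta a]. \tag{21}$$

By Lemma 3.1(ii), $e^{i\lambda(M_r-M_t)}Z_r$ is the integrand on $[t,s]$ of the martingale ending at $e^{i\lambda\xi}U_s$. Hence $[Z]$ and $[\tilde Z]$ are at most $\min\{1,\epsilon|\lambda|\}$. With $N_r:=\max_{t\le r'\le r}|\Delta(M_{r'}-M_t)|^2$, integration by parts and Doob's inequality give
$$E_t\int_t^sN|\tilde Z|^2dr\le[\tilde Z]^2E_tN_s\le4[\Delta a]^2.$$
Comparing the two martingales, we obtain $[\Delta Z]\le3|\lambda|[\Delta a]$.

The drift of $U$ is $\beta=-\frac12\lambda^2U|a|^2-i\lambda\,a\cdot Z$. The preceding bounds yield
$$E_t\int_t^s|\Delta\beta|\,dr\le\epsilon\lambda^2(1+\lambda^2)[\Delta a].$$
Apply Itô's formula to $|\Delta U|^2$, using $\Delta U_s=0$ and (21). This gives
$$[\Delta D(\varphi_\lambda)]\le\epsilon\lambda^2(1+|\lambda|)[\Delta a].$$

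As $f''$ is bounded, $\varrho(\{0\})=0$, and $f''(x)=f''(0)+\int(i\lambda)^{-1}(e^{i\lambda x}-1)\varrho(d\lambda)$. Therefore
$$D(f')=-\int\lambda^{-2}D(\varphi_\lambda)\,\varrho(d\lambda).$$
Fubini's theorem applies here because $\int|x||q_t(x)|dx<\infty$ a.e., by the analogue of (5) with sixth moments. It follows that $[\Delta D(f')]\le\epsilon[\Delta a]$.

Finally, (6) says that $h\Pi a+\Pi D(f')=\theta$, where $h:=U(f'')\ge c$. Since $f''$ is Lipschitz, $|\Delta h|\le\|f'''\|_\infty[\Delta a]$ on $I$. Subtracting the two equations gives $[\Pi\Delta a]\le\epsilon[\Delta a]$. With $\Delta a=\Delta u+\Delta z$ and $[\Delta z]\le\epsilon[\Delta u]$, this becomes $[\Delta u]\le\epsilon[\Delta u]$. So $\Delta u=0$ on $I$ when $\delta$ is small. □

## 7 Conclusion

The mean–semivariance model has a time-consistent solution in every market satisfying Assumption 2.1, including those in which [13] shows that it has no optimal solution. The same is true for all risk functions satisfying Assumption 2.2. Lemma 4.1 explains the contrast. An investor who keeps measuring losses from the current conditional mean ends up with a bounded variance, even if gains carry no penalty.

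Several questions remain. We have not proved uniqueness for the semivariance, nor boundedness of the equilibrium portfolio. Random interest rates, unbounded risk premia and risk functions such as $|x|$ or $e^{-x}$ lie outside our assumptions. The proofs of Propositions 3.1 and 4.1 apply to any bounded adapted $\theta$. Our compactness argument, however, relies on the nondegenerate factor, and existence for general path-dependent coefficients is open.

## Appendix

### A Some Properties of the Factor Process

Let $P_{t,s}$ be the transition operator of $Y$.

**Proposition A.1** *For bounded Borel $\psi$ and $t\le s<s'\le T$, the function $P_{s,s'}\psi$ is Lipschitz with constant $C\|\psi\|_\infty(s'-s)^{-1/2}$, and*
$$\mathrm{Var}_t\big(E_s\psi(Y_{s'})\big)\le C\|\psi\|_\infty^2\,\frac{s-t}{s'-s}.$$

*Proof:* Suppose first that $\psi$ and the coefficients are smooth in $y$. For $Y$ started from $(s,y)$ and a direction $e$, the Bismut–Elworthy–Li formula [6] states that
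$$\partial_eP_{s,s'}\psi(y)=\frac1{s'-s}E\Big[\psi(Y_{s'})\int_s^{s'}\big(\kappa'(\kappa\kappa')^{-1}(r,Y_r)\,\partial_eY_r\big)\cdot dW_r\Big].$$
As $E|\partial_eY_r|^2\le C|e|^2$, the Lipschitz bound follows. It extends to Lipschitz coefficients by mollification. Being a bound in total variation, it then holds for Borel $\psi$.

Let $\bar y$ solve $\dot{\bar y}=\mu(r,\bar y)$ with $\bar y_t=Y_t$. Gronwall's inequality gives $E_t|Y_s-\bar y_s|^2\le C(s-t)$. This and the Lipschitz bound imply the variance bound. □

Below, "a function of $Y_t$" is understood up to null sets. If $v\in L^2$ and $v_t$ is a function of $Y_t$ for almost every $t$, then $v$ is Markov. Indeed, $v$ then equals its conditional expectation given $(t,Y_t)$ on the product space.

**Proposition A.2**

(i) *If $u$ is an admissible Markov portfolio, then $g_t$ and $U_t(\psi)$ are functions of $Y_t$.*

(ii) *Let $N$ be a continuous semimartingale with martingale part $\int D\cdot dW$, where $D\in L^2$. If each $N_t$ is a function of $Y_t$, then $D$ is Markov.*

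*Proof:* Let $\mathcal G_t$ be the completed $\sigma$-field generated by $Y_t$ and the increments of $W$ after $t$. By strong uniqueness, $Y_s$ is $\mathcal G_t$-measurable for $s\ge t$. By independence of increments, $E_t$ maps integrable $\mathcal G_t$-measurable variables to functions of $Y_t$.

For (i), apply this to $\int_t^Tu\cdot\theta\,dr$, and then to functions of $X-M_t=\int_t^Tu\cdot(dW+\theta\,dr)-g_t$.

For (ii), note that $\int_t^{t+\delta}D\,dr$ is an increment of the covariation of $N$ and $W$, and so is $\mathcal G_t$-measurable. Hence $\delta^{-1}E_t\int_t^{(t+\delta)\wedge T}D\,dr$ is a Markov process. It converges to $D$ in $L^2$ as $\delta\downarrow0$. □

Call a continuous adapted process $N$ *$(A,\omega)$-regular* if $|N|\le A$, each $N_t$ is a function of $Y_t$, $N_T$ is constant, and $|N_t-E_tN_s|\le\omega(s-t)$ for $t\le s$, where $\omega$ is a modulus.

**Proposition A.3**

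(i) *If $N$ is $(A,\omega)$-regular and $0\le s-t\le\delta$, then*
$$\sqrt{\mathrm{Var}_tN_s}\le\omega(\sqrt\delta)+CA\delta^{1/4}.$$

(ii) *Let $N^n$ be $(A,\omega)$-regular processes with $dN^n=\beta^ndt+D^n\cdot dW$ and $D^n\in L^2$. Suppose that $\int_0^T|\beta^n|dt$ is bounded in $L^2(P)$. Then $N^n$ and $D^n$ converge in $L^2$ along a subsequence.*

*Proof:* (i) Put $s':=(s+\sqrt\delta)\wedge T$. Then $N_s$ is within $\omega(\sqrt\delta)$ of $E_sN_{s'}$. This variable is constant if $s'=T$. Otherwise its conditional variance at $t$ is at most $CA^2\sqrt\delta$, by Proposition A.1.

(ii) Fix $s<T$ and a small $\delta>0$. The variable $N^n_s$ is within $\omega(\delta)$ of $E_sN^n_{s+\delta}$. By Proposition A.1, the latter variables are uniformly bounded, uniformly Lipschitz functions of $Y_s$. By the Arzelà–Ascoli theorem they are relatively compact in $L^2(P)$. Since $\delta$ is arbitrary, so is $\{N^n_s\}$.

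Pass to a subsequence along which $N^n_s$ converges in $L^2(P)$ whenever $s/T$ is rational. For a grid $\{s_j\}$ of such times with mesh $\delta$,
$$\sup_t|N^n_t-N^{n'}_t|\le2\omega(\delta)+\max_j\sup_t\big|E_t(N^n_{s_j}-N^{n'}_{s_j})\big|.$$
Doob's inequality now gives $E\sup_t|N^n_t-N^{n'}_t|^2\to0$ as $n,n'\to\infty$. Finally, by Itô's formula,
$$\|D^n-D^{n'}\|_{L^2}^2\le|N^n_T-N^{n'}_T|^2+2E\Big[\sup_t|N^n_t-N^{n'}_t|\int_0^T|\beta^n-\beta^{n'}|\,dt\Big]\to0.\qquad\square$$
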